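# Key Bits per Discussion Bit for Finite Linear Sources: Undecidability and Transcendence with Five Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** When users observe a finite linear source and discuss at asymptotically zero rate, their secrecy capacity is the dimension of an intersection of subspaces. We ask for the next term: the number of key bits gained per discussion bit as the rate leaves zero. For hypergraphical sources, this slope is known to be a computable rational number. We determine it exactly for a family of five-user binary linear sources, allowing interactive, nonlinear and randomized discussion. Up to a fractional linear map, the family realizes the asymptotic minimum rank of every matrix of noncommutative polynomials over $\mathbb F_2$. It follows that no algorithm decides whether the slope of a five-user binary linear source equals $3/5$, and that some such source has a transcendental slope. For that source, compressing blocks of any fixed length and then attaining omniscience is strictly suboptimal at small positive rates.

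## I. Introduction

We study how fast the secret key rate of a group of users grows when they are first allowed to discuss in public. Key agreement from correlated observations was introduced in [2], [3] and extended to many users in [4]. Write $C_{\rm S}(R)$ for the secrecy capacity at total discussion rate $R$. Chan, Mukherjee, Kashyap and Zhou [1] showed that $C_{\rm S}(0)$ is the Gács–Körner common information for hypergraphical and finite linear sources, and that it is easy to compute for both. The identity was later proved for general sources in [6].

The converse proofs in [1] give more than the value at zero. They bound $C_{\rm S}(R)-C_{\rm S}(0)$ by a constant times $R$, and the constant $m-1$ works for every finite linear source with $m$ users. What is the best constant for a given source, and can it also be found by linear algebra?

For two users, this ratio was studied in [7]. For hypergraphical sources, Chan [8] found the whole curve $C_{\rm S}(R)$, and its initial slope is a rational number given by a linear program. For finite linear sources, it was conjectured that users can do no better than compress their observations and then attain omniscience [8], [9]. A one-shot version was proved in [10] for linear discussion and keys of maximum length. The general upper bound of [8], however, is loose for a five-user linear source.

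In this work, we show that the two source models of [1] behave very differently at first order. With five users and a binary linear source, equality of the slope with $3/5$ is undecidable, the slope can be transcendental, and the compression conjecture fails at every fixed block length. All three facts come from one exact formula. Its converse charges each block of a partition for the common function of that block. It then uses the polynomial Freiman–Ruzsa theorem [11] to extract a subspace from an arbitrary scheme.

Several ingredients are borrowed. Encoding two matrices by five subspaces is classical [12]. The passage from Kharlampovich's group [13] to approximate rank conditions is due to Kühne and Yashfe [14]. Sparse series as values of normalized ranks appear in work on Atiyah's problem [15].

Related undecidability results concern network coding [16] and linear rank inequalities [17]. Computability of the two-user one-way key capacity, with real-valued inputs, is studied in [18]. Elsewhere in information theory, subspace configurations govern distributed linear computation [19], and the Freiman–Ruzsa theorem has been applied to Reed–Muller codes [20].

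## II. Problem formulation

We use the model of [1]. Each user $i\in V=\{1,\dots,m\}$ observes $n$ i.i.d. samples $\mathsf Z_i^n$ of a component of a source $\mathsf Z_V$, and holds a private random variable $\mathsf U_i$. The $\mathsf U_i$ are independent of one another and of the source.

The discussion $\mathsf F=(\mathsf F_1,\mathsf F_2,\dots)$ has finitely many rounds. Each message is a function of the earlier messages and of its sender's $(\mathsf U_i,\mathsf Z_i^n)$. Every user must recover the key $\mathsf K$ from $(\mathsf F,\mathsf U_i,\mathsf Z_i^n)$ with error probability tending to zero. With $K$ and $F$ denoting the alphabets of the key and the discussion, we require
$$\log|K|-H(\mathsf K|\mathsf F)=o(n),\qquad \limsup_n \tfrac1n\log|F|\le R .$$
The secrecy capacity $C_{\rm S}(R)$ is the supremum of $\liminf_n\frac1n\log|K|$. Logarithms are binary.

By time sharing, $C_{\rm S}$ is concave. Our object is its slope at zero,
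$$\sigma(\mathsf Z_V):=\lim_{R\downarrow0}\frac{C_{\rm S}(R)-C_{\rm S}(0)}{R}.$$

## III. Preliminaries

**Definition 1.** A *binary linear source* is given by subspaces $M_1,\dots,M_m$ of a finite-dimensional space $M$ of column vectors over $\mathbb F_2$. For a uniformly random row vector $\mathsf x$, user $i$ observes $\mathsf Z_i=\mathsf xM_i:=(\mathsf xv\mid v\in M_i)$.

The following scheme will give achievability.

**Proposition 1** ([4], [5])**.** *Communication for omniscience achieves the key rate*
$$I(\mathsf Z_V):=\min_{\mathcal P}\frac{\sum_{C\in\mathcal P}H(\mathsf Z_C)-H(\mathsf Z_V)}{|\mathcal P|-1}\tag{3.1}$$
*at discussion rate $H(\mathsf Z_V)-I(\mathsf Z_V)$. The minimum is over partitions of $V$ into at least two blocks.*

In *compressed key agreement at block length $n$*, user $i$ first computes a function $\mathsf Z_i'$ of $(\mathsf Z_i^n,\mathsf Q)$, where $\mathsf Q$ is a public time-sharing variable independent of the source. Proposition 1 is then applied to $\mathsf Z'_V$, with entropies conditioned on $\mathsf Q$. The functions need not be linear. The scheme described in [8] is the case $n=1$.

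For the converse, recall the Ruzsa distance between random vectors over $\mathbb F_2$:
$$d_{\rm R}[\mathsf X;\mathsf Y]:=H(\mathsf X'+\mathsf Y')-\tfrac12H(\mathsf X)-\tfrac12H(\mathsf Y),$$
where $\mathsf X',\mathsf Y'$ are independent copies of $\mathsf X,\mathsf Y$.

**Proposition 2** ([11, Lemma A.2 and Theorem 1.8])**.** *Let $\mathsf X,\mathsf Y$ be jointly distributed in a finite-dimensional space over $\mathbb F_2$.*

*(a) With $\mathsf Z=\mathsf X+\mathsf Y$,*
$$\sum_zP_{\mathsf Z}(z)\,d_{\rm R}[(\mathsf X|\mathsf Z=z);(\mathsf Y|\mathsf Z=z)]\le 3I(\mathsf X\wedge \mathsf Y)+2H(\mathsf Z)-H(\mathsf X)-H(\mathsf Y).$$

*(b) Some subspace $G$ satisfies $d_{\rm R}[\mathsf X;\mathrm{Unif}(G)]\le6\,d_{\rm R}[\mathsf X;\mathsf Y]$.*

We will express slopes through the following quantity.

**Definition 2.** Let $P$ be a matrix whose entries are polynomials over $\mathbb F_2$ in noncommuting variables $T_1,\dots,T_k$. Its *asymptotic minimum rank* is
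$$\mu(P):=\inf_{n\ge1}\ \min_{T_1,\dots,T_k\in\mathbb F_2^{n\times n}}\frac{\operatorname{rk}P(T_1,\dots,T_k)}n .$$

**Example 1.** Let $P=T_1T_2+T_2T_1+1$. Every scalar substitution gives $1$, but the two off-diagonal $2\times2$ matrix units give $0$. Hence $\mu(P)=0$.

## IV. Main results

Call $A,B\in\mathbb F_2^{d\times d}$ *admissible* if $A$, $B$, $A+I$ and $B+I$ are invertible. A subspace $S\subseteq\mathbb F_2^{d\times n}$ is *invariant* if $AS\subseteq S$ and $BS\subseteq S$. Define
$$\kappa(A,B):=\inf_{n,\,S}\frac{\dim\{s\in S\mid As=Bs\}}{\dim S},\tag{4.1}$$
where $S$ ranges over nonzero invariant subspaces.

Given admissible $A,B$ and $N\ge2$, define a five-user source with two independent components:
$$M=M'\oplus M'',\qquad M_i=M_i'\oplus M_i''.$$

- In $M'=\mathbb F_2^d\times\mathbb F_2^d$, the subspaces $M_1',\dots,M_5'$ consist of the vectors $(v,0)$, $(0,v)$, $(v,v)$, $(v,Av)$ and $(v,Bv)$, respectively.
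- Let $\mathbb K=\mathbb F_2(\omega)$ be the field of order $2^N$, and view $M''=\mathbb K^2$ as a space over $\mathbb F_2$. The subspaces $M_1'',\dots,M_4''$ are the $\mathbb K$-lines through $(1,0)$, $(0,1)$, $(1,1)$ and $(1,\omega)$. The subspace $M_5''$ is any $\mathbb F_2$-hyperplane of the $\mathbb K$-line through $(1,\omega+1)$.

**Theorem 1.** *Let $A,B$ be admissible with $\kappa:=\kappa(A,B)\ge3/4$, and let $N\ge800d^2$. The source above satisfies $C_{\rm S}(R)\le\sigma R$ for all $R\ge0$, with equality for $R\le1/d$, where*
$$\sigma=\frac{(3N-1)\kappa}{(5N+1)\kappa-2}.\tag{4.2}$$

The first component alone would give slope $3/5$ if users 4 and 5 did not overlap too much. The second has no overlap and is only slightly less efficient. For large $N$, the cheapest way to offset the overlap is to mix in the second component, so departing from an invariant subspace never pays.

**Theorem 2.** *From any $P$ as in Definition 2, one can compute a five-user binary linear source and rational numbers $a\ne0$ and $b$ such that $C_{\rm S}(R)=\sigma R$ for $0\le R\le1$, where*
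$$\sigma=\frac35-\frac{\mu(P)}{a+b\,\mu(P)} .$$

The source obtained from Example 1 thus has slope $3/5$. Other choices of $P$ give the next two results.

**Theorem 3.** *No algorithm decides whether a given five-user binary linear source has $\sigma=3/5$. This holds even under the promise that $\sigma\le3/5$ and $C_{\rm S}(R)=\sigma R$ on $[0,1]$.*

**Theorem 4.** *There is a five-user binary linear source with $C_{\rm S}(R)=\sigma R$ on $[0,1]$ and $\sigma$ transcendental. For this source, every $n$ and every $R\in(0,1]$, the best key rate of compressed key agreement at block length $n$ and discussion rate at most $R$ is strictly below $C_{\rm S}(R)$.*

## V. Proofs

### A. Proof of Theorem 1

For a random variable $\mathsf L$ jointly distributed with $\mathsf x^n$, define its *profile* on subspaces $S\subseteq M$ by
$$u(S):=I(\mathsf L\wedge\mathsf x^nS)=n\dim S-H(\mathsf x^nS|\mathsf L).$$
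A profile vanishes at $0$ and is nondecreasing. By submodularity of entropy, it is also supermodular:
$$u(S)+u(S')\le u(S+S')+u(S\cap S').$$

We use three lemmas. The first holds for every binary linear source.

**Lemma 1.** *Given a scheme, let $u$ be the profile of $\mathsf L=(\mathsf K,\mathsf F,\mathsf U_V)$. Put $k=H(\mathsf K|\mathsf F)$ and $\varepsilon=\max_iH(\mathsf K|\mathsf F,\mathsf U_i,\mathsf Z_i^n)$. Then $u(M)\le k+H(\mathsf F)$, and every partition $\mathcal P$ satisfies*
$$(|\mathcal P|-1)k\le\sum_{i\in V}u(M_i)-u(M)-\sum_{C\in\mathcal P}(|C|-1)\,u\Big(\bigcap_{i\in C}M_i\Big)+|\mathcal P|\varepsilon .$$

The other two concern the components of our source. Put $W:=M_4\cap M_5=M_4'\cap M_5'$.

**Lemma 2.** *For any profile $u$, let $t=u(M')/2$ and $\delta=5t-\sum_iu(M_i')$. Then $\delta\ge0$ and*
$$u(W)\ge\kappa t-600d^2\delta .$$
*The last inequality is strict if $t>0$ and $\kappa$ is irrational.*

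**Lemma 3.** *Every nondecreasing supermodular function $u''$ on the subspaces of $M''$ with $u''(0)=0$ satisfies*
$$\sum_iu''(M_i'')\le\Big(\frac52-\frac1{2N}\Big)u''(M'').$$

*Converse.* Take $u$ from Lemma 1 and put $D=\sum_iu(M_i)-u(M)$. The partition into singletons and the partition $\{\{1\},\{2\},\{3\},\{4,5\}\}$ give
$$4k\le D+5\varepsilon,\qquad 3k\le D-u(W)+4\varepsilon.\tag{5.1}$$

Let $u''(S)=u(M'\oplus S)-u(M')$ and $s=u''(M'')/2$, so that $u(M)=2(t+s)$. Supermodularity gives $u(M_i)\le u(M_i')+u''(M_i'')$. By Lemma 3,
$$D\le3t-\delta+(3-1/N)s.\tag{5.2}$$

Put $\beta=1/(N\kappa)$, so that $600d^2\beta\le1$. Add the inequalities (5.1) with weights $1-\beta$ and $\beta$. By (5.2) and Lemma 2,
$$(4-\beta)k\le D-\beta u(W)+5\varepsilon\le\Big(3-\frac1N\Big)\frac{u(M)}2+5\varepsilon.\tag{5.3}$$

Substituting $u(M)\le k+H(\mathsf F)$ and rearranging gives $k\le\sigma H(\mathsf F)+O(\varepsilon)$, with $\sigma$ as in (4.2). Fano's inequality gives $\varepsilon\le1+o(1)\log|K|$, and secrecy gives $k\ge\log|K|-o(n)$. Hence $C_{\rm S}(R)\le\sigma R$.

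*Achievability.* Over $n$ samples of the first component, the users observe
$$\mathsf X_1=\mathsf X,\quad \mathsf X_2=\mathsf Y,\quad \mathsf X_3=\mathsf X+\mathsf Y,\quad \mathsf X_4=\mathsf X+\mathsf YA,\quad \mathsf X_5=\mathsf X+\mathsf YB,$$
where $\mathsf X,\mathsf Y$ are independent uniform $n\times d$ matrices. By admissibility, every pair of these other than $(\mathsf X_4,\mathsf X_5)$ is a bijection of $(\mathsf X,\mathsf Y)$. For $S\subseteq\mathbb F_2^{d\times n}$, write $\mathsf X[S]:=(\operatorname{tr}(\mathsf Xs)\mid s\in S)$.

Take a nonzero invariant $S$, and let $\kappa'\in[\kappa,1]$ be its ratio in (4.1). The rows of the matrices in $S$ span a space of dimension at most $d\dim S$. After a change of basis on the right, and deleting or adding zero columns, we may assume $n=d\dim S$.

By invariance, each $\mathsf X_i[S]$ is a function of $(\mathsf X[S],\mathsf Y[S])$. Each has entropy $\dim S$. Any two or more have joint entropy $2\dim S$, except that the pair $\{4,5\}$ has $(2-\kappa')\dim S$.

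Now set
$$s=\frac{4\kappa'-3}{4\kappa'-1/N}\in[0,1),\qquad \eta=\frac sN,\qquad \gamma=\frac{3-\eta}4=\kappa'(1-s)=\frac{(3N-1)\kappa'}{4N\kappa'-1}.$$
Take a block of $dJ$ samples, with $J$ suitably divisible. User $i$ keeps $(1-s)J/\dim S$ independent copies of $\mathsf X_i[S]$, and $\eta J$ samples of the second component.

Divided by $J$, the entropy kept by a set $C$ of users is $\min(|C|,2)$, with two corrections. It is smaller by $\eta$ if $5\in C$ and $|C|\le2$, and by a further $\gamma$ if $C=\{4,5\}$.

For the two partitions used in (5.1), the normalized numerator in (3.1) is therefore $4\gamma$ and $3\gamma$, respectively. Every other partition has a block of size at least two other than $\{4,5\}$. Its normalized numerator is then at least
$$|\mathcal P|-1-\eta\ge(|\mathcal P|-1)\gamma.$$

Proposition 1 gives key rate $\gamma/d$ at discussion rate $(2-\gamma)/d>1/d$. Using only a fraction of the samples, we get $C_{\rm S}(R)\ge\gamma R/(2-\gamma)$ for $R\le1/d$. Letting $\kappa'$ tend to $\kappa$ gives (4.2). ∎

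We now prove the three lemmas.

**Proof of Lemma 1.** Fix $C\in\mathcal P$, and put $W_C=\bigcap_{i\in C}M_i$ and $\mathsf G=\mathsf x^nW_C$. A message $\mathsf F_\tau$ sent by $i\in C$ satisfies
$$H(\mathsf F_\tau|\mathsf F^{\tau-1})=I(\mathsf F_\tau\wedge\mathsf G,\mathsf U_C|\mathsf F^{\tau-1})+I(\mathsf F_\tau\wedge\mathsf Z_i^n|\mathsf F^{\tau-1},\mathsf G,\mathsf U_C).$$
Let $r_C$ be the sum of the left sides over the messages sent from $C$. Regard $\mathsf K$ as one last message from a member of $C$. The identity holds for it with an extra term of at most $\varepsilon$.

Summing and using the chain rule,
$$\begin{aligned}k+r_C&\le I(\mathsf K,\mathsf F\wedge\mathsf G,\mathsf U_C)+\sum_{i\in C}I(\mathsf K,\mathsf F\wedge\mathsf Z_i^n|\mathsf G,\mathsf U_C)+\varepsilon\\&\le I(\mathsf K,\mathsf F\wedge\mathsf U_C)+u(W_C)+\sum_{i\in C}\big[u(M_i)-u(W_C)\big]+\varepsilon .\end{aligned}$$
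The second step uses that $(\mathsf K,\mathsf F,\mathsf U_C)$ is a function of $\mathsf L$, and that $\mathsf G$ is a function of $\mathsf Z_i^n$ for each $i\in C$.

Now sum over $C$. We have $\sum_Cr_C=H(\mathsf F)$, and independence gives
$$\sum_CI(\mathsf K,\mathsf F\wedge\mathsf U_C)\le I(\mathsf K,\mathsf F\wedge\mathsf U_V).$$
Both claims then follow from
$$k+H(\mathsf F)\ge I(\mathsf K,\mathsf F\wedge\mathsf U_V,\mathsf x^n)=I(\mathsf K,\mathsf F\wedge\mathsf U_V)+u(M).\qquad∎$$

**Proof of Lemma 2.** Put $e_i=t-u(M_i')$, so that $\sum_ie_i=\delta$ and $H(\mathsf X_i|\mathsf L)=nd-t+e_i$. For distinct $i,j$ with $\{i,j\}\ne\{4,5\}$,
$$I(\mathsf X_i\wedge\mathsf X_j|\mathsf L)=e_i+e_j\ge0.$$

The cycle $1,4,2,5,3$ uses only such pairs. Deleting any vertex leaves a path that is covered by two disjoint edges, so $e_i\le\delta$ for all $i$. Then $e_i\ge-e_j\ge-\delta$ for a neighbour $j$. Thus $\delta\ge0$, and each mutual information above is at most $2\delta$.

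*Step 1: finding a subspace.* Draw $\mathsf X_3'$ from the conditional law of $\mathsf X_3$ given $(\mathsf L,\mathsf X)$, conditionally independently of $\mathsf Y$. Put $\mathsf L'=(\mathsf L,\mathsf X_3')$. Then
$$I(\mathsf X_3'\wedge\mathsf X,\mathsf Y|\mathsf L)=I(\mathsf X_3\wedge\mathsf X|\mathsf L)\le2\delta.\tag{5.4}$$

Apply Proposition 2(a) given each value of $\mathsf L$. Its right side averages to $2(e_1+e_2+e_3)\le6\delta$. The triple $(\mathsf L,\mathsf X_3',\mathsf X)$ has the same law as $(\mathsf L,\mathsf X_3,\mathsf X)$. Hence Proposition 2(b) gives a subspace $G$, depending on $\mathsf L'$, such that the conditional law of $\mathsf X$ is at expected distance at most $36\delta$ from $\mathrm{Unif}(G)$. Written out, this says
$$H(\mathsf X\bmod G\,|\,\mathsf L')+\tfrac12\big(\mathbb E\dim G-H(\mathsf X|\mathsf L')\big)\le36\delta .$$

We also have $H(\mathsf X|\mathsf L')\le H(\mathsf X\bmod G|\mathsf L')+\mathbb E\dim G$ and $H(\mathsf X|\mathsf L')\le nd-t+\delta$. The annihilator $S_0\subseteq\mathbb F_2^{d\times n}$ of $G$ therefore satisfies
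$$H(\mathsf X[S_0]\,|\,\mathsf L')\le72\delta,\qquad \mathbb E\dim S_0\ge t-73\delta.\tag{5.5}$$

*Step 2: making it invariant.* Let $(j,C)$ be one of $(3,I)$, $(4,A)$, $(5,B)$. By (5.4), $I(\mathsf Y\wedge\mathsf X_j|\mathsf L')\le4\delta$. Given $(\mathsf X_j,\mathsf L')$, the variable $\mathsf X[S_0]$ determines $\mathsf Y[CS_0]$. So
$$H(\mathsf Y[CS_0]\,|\,\mathsf L')\le76\delta.\tag{5.6}$$

With $S_1=S_0+AS_0+BS_0$, inequalities (5.4) and (5.6) give
$$nd-t-3\delta\le H(\mathsf Y|\mathsf L')\le228\delta+nd-\mathbb E\dim S_1.$$
Together with (5.5), this yields $\mathbb E(\dim S_1-\dim S_0)\le304\delta$.

Write $S_1=S_0\oplus S'$, and let $\mathcal A$ be the unital algebra generated by $A$ and $B$. The space $S=S_0+\mathcal AS'$ is invariant. Since $\dim\mathcal A\le d^2$,
$$\mathbb E(\dim S-\dim S_0)\le304d^2\delta.\tag{5.7}$$

*Step 3: the overlap.* Let $O=\{s\in\mathbb F_2^{d\times n}\mid As=Bs\}$. The variable $\mathsf x^nW$ is equivalent to $\mathsf X_4[O]$, which has entropy $\dim O$. By (5.5) and (5.6), $H(\mathsf X_4[S_0]|\mathsf L')\le148\delta$. Using (5.4) once more,
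$$H(\mathsf X_4[O]\,|\,\mathsf L)\le\dim O-\mathbb E\dim(S_0\cap O)+150\delta.$$

Now (5.7), (4.1) and (5.5) give
$$u(W)\ge\mathbb E\dim(S\cap O)-(304d^2+150)\delta\ge\kappa t-527d^2\delta .$$
This proves the inequality, strictly if $\delta>0$.

Suppose instead that $\delta=0$, $t>0$ and $\kappa$ is irrational. Then $S\neq0$ with positive probability, and on that event $\dim(S\cap O)>\kappa\dim S$. So the inequality is again strict. ∎

**Proof of Lemma 3.** We first check that every subspace $S\subseteq M''$ satisfies
$$\sum_i\dim(S\cap M_i'')\le\Big(\frac52-\frac1{2N}\Big)\dim S.\tag{5.8}$$
Equality holds for $S=0$ and $S=M''$. For any other $S$, put $v=\dim S$ and $v_i=\dim(S\cap M_i'')$. Then $v_i+v_j\le v$ for $i\ne j$, so $\Sigma:=v_1+\dots+v_4\le2v$.

If $\Sigma=2v$, then $v_1=\dots=v_4=v/2$. This forces $S=S'\times S'$ with $\omega S'=S'$, so that $S'$ is $0$ or $\mathbb K$, which we excluded. Hence $\Sigma\le2v-1$.

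Since $v_5\le v-\Sigma/4$, we get $\frac52v-\sum_iv_i\ge\frac34$. The left side is a multiple of $\frac12$, so it is at least $1\ge v/(2N)$. This proves (5.8).

The lemma now follows from a Brascamp–Lieb inequality, for which we give the induction of [21]. Let $E_i$ be subspaces of a finite space $E$, and let weights $\lambda_i\ge0$ satisfy
$$\sum_i\lambda_i\dim(S\cap E_i)\le\dim S\quad\text{for all }S\subseteq E.$$
We claim that $\sum_i\lambda_if(E_i)\le f(E)$ for every nondecreasing supermodular $f$ with $f(0)=0$.

Discard the indices with $E_i=0$. The feasible weights then satisfy $\lambda_i\le1$ and form a polytope, so we may assume $\lambda$ is a vertex.

If no proper nonzero $S$ is tight, at most one weight is nonzero, and monotonicity gives the claim. If such an $S$ is tight, the hypothesis passes both to $S$ with the subspaces $E_i\cap S$, and to $E/S$ with the images of the $E_i$. Apply induction on the dimension to $f$ on $S$ and to $f(\cdot+S)-f(S)$ on $E/S$. Adding the two results proves the claim, because
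$$f(E_i)\le f(E_i\cap S)+f(E_i+S)-f(S).\qquad∎$$

### B. Proof of Theorem 2

Given linear maps $G_1,\dots,G_g,\Delta$ of a finite space $E$ over $\mathbb F_2$, define
$$\rho:=\sup\frac{\dim\Delta S}{\dim S}.$$
The supremum is over all $n$ and all nonzero $S\subseteq E\otimes\mathbb F_2^n$ invariant under these maps. Two lemmas lead from $\mu$ to $\rho$, and from $\rho$ to $\kappa$.

**Lemma 4.** *Let $L=L_0+\sum_{a=1}^kL_aT_a$, where the $L_a$ are binary matrices with $h$ columns. One can construct $G_1,\dots,G_g,\Delta$ with*
$$\rho=\frac{2h-\mu(L)}{3h-\mu(L)}.$$

**Lemma 5.** *Given $G_1,\dots,G_g,\Delta$ and integers $j\ge1$ and $\ell\ge g+2j+5$, one can construct admissible $A,B$ with*
$$\kappa(A,B)=1-\frac{2+j\rho}\ell.$$

To deduce the theorem, first linearize $P$ by Higman's trick [22]. For an entry $p+qr$, add one row and one column, and replace the entry by the pattern $\left(\begin{smallmatrix}p&q\\r&1\end{smallmatrix}\right)$, with zeros elsewhere in the new row and column. This raises the rank by exactly $n$ under every $n\times n$ substitution. After some number $\lambda$ of steps, we reach an $L$ as in Lemma 4, with $\mu(L)=\mu(P)+\lambda$ and $h>\lambda$.

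Let $\rho^*=(2h-\lambda)/(3h-\lambda)$. Since $\rho^*>\frac12$, we can choose a multiple $j$ of $3h-\lambda$ so large that the integer $\ell=8+4j\rho^*$ is at least $g+2j+5$. The lemmas give admissible $A,B$ with
$$\kappa(A,B)=\frac34+\frac j\ell\left(\rho^*-\frac{2h-\lambda-\mu(P)}{3h-\lambda-\mu(P)}\right)\ge\frac34.$$

Apply Theorem 1 with $N=800d^2$. Then $\sigma$ is a nonconstant fractional linear function of $\mu(P)$ with computable rational coefficients, and its value at $\mu(P)=0$ is $3/5$. It therefore has the stated form. Finally, take $d$ independent copies of the source. Their capacity is $d\,C_{\rm S}(R/d)$, which equals $\sigma R$ on $[0,1]$. ∎

**Proof of Lemma 4.** Let $E_0=\mathbb F_2$ and $E_1=\mathbb F_2^{k+1}$, with coordinates numbered from $0$. Put
$$E_2=\Big\{(v_0,\dots,v_k)\in(\mathbb F_2^h)^{k+1}\ \Big|\ \sum_aL_av_a=0\Big\},\qquad E=E_0^h\oplus E_1^h\oplus E_2 .$$
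Each $G_i$ sends one summand of $E$ to a summand and vanishes on the others. We take all such maps of the following kinds:

- the identity between two copies, possibly equal, of the same space;
- the $h$ *column maps* $E_2\to E_1$, given by $(v_a)_a\mapsto(v_{a,i})_a$;
- the $k+1$ coordinate maps $E_1\to E_0$.

Let $\Delta$ vanish on $E_0^h$, be the identity on $E_2$, and send the $i$th copy of $E_1$ to the $i$th copy of $E_0$ by coordinate $0$.

The invariant subspaces are exactly the spaces $S=S_0^h\oplus S_1^h\oplus S_2$, with $S_i\subseteq E_i\otimes\mathbb F_2^n$, such that the columns of $S_2$ lie in $S_1$ and the coordinates of $S_1$ lie in $S_0$. Let $s_i=\dim S_i$, and let $r\le\min(s_0,s_1)$ be the rank of coordinate $0$ on $S_1$. Then
$$\frac{\dim\Delta S}{\dim S}=\frac{hr+s_2}{h(s_0+s_1)+s_2}.$$
Put $\nu=h-\mu(L)$, the supremum of the normalized nullity of $L(T)$. We must show that $\rho=(h+\nu)/(2h+\nu)$.

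Given $n\times n$ matrices $T_1,\dots,T_k$, put $T_0=I$ and take
$$S_0=\mathbb F_2^n,\qquad S_1=\{(T_ax)_a\mid x\in \mathbb F_2^n\},\qquad S_2=\{((I\otimes T_a)y)_a\mid y\in\ker L(T)\}.$$
These choices show that $\rho\ge(h+\nu)/(2h+\nu)$.

Conversely, let $S\ne0$ be invariant, so that $S_0\neq0$. Choose a complement $S_1'$ in $S_1$ to the kernel of coordinate $0$. Then $S_1'\subseteq\{(x,T_1x,\dots,T_kx)\mid x\in S_0\}$ for some linear maps $T_a$ of $S_0$.

The elements of $S_2$ whose columns all lie in $S_1'$ form a subspace of codimension at most $h(s_1-r)$, and this subspace injects into $\ker L(T)$. With $e=s_0+s_1-2r\ge0$, it follows that
$$s_2\le\nu s_0+h(s_1-r)\le\nu r+he.$$
Therefore
$$\frac{\dim\Delta S}{\dim S}\le\frac{(h+\nu)r+he}{(2h+\nu)r+2he}\le\frac{h+\nu}{2h+\nu}.\qquad∎$$

**Proof of Lemma 5.** Let $\Omega$ be the companion matrix of an irreducible polynomial of degree $\ell$. Thus $\Omega e_i=e_{i+1}$ for $0\le i<\ell-1$, where $e_0,\dots,e_{\ell-1}$ is the standard basis. Write $e_{x,y}$ for the matrix units, and put $b=g+j+1$ and $c=b+2$. On $\mathbb F_2^\ell\otimes E$, define
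$$\Gamma=(e_{b,c}+e_{0,c+1})\otimes I+\sum_{i=1}^ge_{i,c+1}\otimes G_i+\sum_{i=1}^je_{g+i,\,c+1+i}\otimes\Delta,$$
$$A=\Omega\otimes I,\qquad B=A+A(A+I)\Gamma .$$

The nonzero blocks of $\Gamma$ lie in rows at most $b$ and columns at least $c$. Row $b$ and column $c$ contain only the block $e_{b,c}\otimes I$. Hence
$$\Gamma^2=\Gamma A\Gamma=0,\qquad\Gamma A^2\Gamma=e_{b,c}\otimes I.$$
Both $A$ and $A+I$ are invertible. So are $B=A(I+(A+I)\Gamma)$ and $B+I=(A+I)(I+A\Gamma)$, because $(A+I)\Gamma$ and $A\Gamma$ have square zero. The pair is thus admissible.

The algebra generated by $A$ and $B$ contains $\Gamma$, and hence $e_{b,c}\otimes I$. The nonzero elements of the field $\mathbb F_2[\Omega]$ act transitively on nonzero columns and on nonzero rows. So the algebra contains every $e_{x,y}\otimes I$. Its invariant subspaces are therefore exactly the spaces $\mathbb F_2^\ell\otimes S$ with $S$ invariant under the $G_i$ and $\Delta$.

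On such a space, $\ker(A+B)=\ker\Gamma$ is defined by the equations
$$v_c=v_{c+1}=0,\qquad \Delta v_{c+1+i}=0\quad(1\le i\le j).$$
Its codimension is $2\dim S+j\dim\Delta S$, which gives the formula. ∎

### C. Proof of Theorem 3

By Theorem 2, it suffices to show that the condition $\mu(P)=0$ is undecidable. We follow the idea of [14].

Fix a finitely presented solvable group with undecidable word problem [13]. Assign variables $T_a,T_a'$ to each generator and its inverse. For a word $w$, let $P_w$ be the diagonal matrix with the following entries:

- $T_aT_a'+1$ and $T_a'T_a+1$, for each generator;
- $r(T)+1$, for each relator $r$;
- $X_1(w(T)+1)Y_1+X_2(w(T)+1)Y_2+1$, in four further variables.

Suppose $w=1$ in the group. Then $w(T)+1$ lies in the two-sided ideal generated by the entries of the first two kinds. Hence $1=\sum_{i=1}^Jf_ip_ig_i$ for some polynomials $f_i,g_i$ and entries $p_i$ of $P_w$. Taking ranks gives $\mu(P_w)\ge1/J>0$.

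Suppose $w\ne1$. The group is solvable, hence amenable, so it has Følner sets of sizes $n\to\infty$. On each set, extend the partially defined left multiplication by each generator to a permutation. Let $T_a$ be its matrix, and let $T_a'=T_a^{-1}$.

Each relator fixes all but $o(n)$ points, so $\operatorname{rk}(r(T)+I)=o(n)$. The word $w$ moves all but $o(n)$ points, so it has at most $n/2+o(n)$ cycles, and $\operatorname{rk}(w(T)+I)\ge n/2-o(n)$. We can therefore choose $X_i,Y_i$ so that the two products are projections onto disjoint sets of $n/2-o(n)$ coordinates. This gives $\mu(P_w)=0$.

Thus the source built from $P_w$ has $\sigma=3/5$ if $w\ne1$, and $\sigma<3/5$ otherwise. ∎

### D. Proof of Theorem 4

**Lemma 6.** *There is a $P$ with*
$$\mu(P)=\tau:=\frac34\sum_{j\ge0}2^{-2j-3^j}.$$

The $J$th partial sum of the series has denominator $q=2^{2J+3^J}$. For large $J$, its error is positive and less than $q^{-5/2}$. By Roth's theorem [23], an algebraic number has only finitely many such approximations, so $\tau$ is transcendental. Theorem 2 then gives a source with transcendental $\sigma$. Its $\kappa$ is irrational by (4.2).

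For the second claim, we may work with the underlying source of Theorem 1, since taking copies only changes the block length. Consider a compressed scheme with $k$ key bits per block, and let $u$ be the profile of $(\mathsf Q,\mathsf Z_V')$. Then $u(M)=H(\mathsf Z_V'|\mathsf Q)$, so the scheme uses $u(M)-k$ bits of discussion per block. We also have $H(\mathsf Z_i'|\mathsf Q)\le u(M_i)$ and
$$H(\mathsf Z_4',\mathsf Z_5'|\mathsf Q)\le u(W)+\sum_{i=4,5}H(\mathsf Z_i'|\mathsf Q,\mathsf x^nW)\le u(M_4)+u(M_5)-u(W).$$
By (3.1), the inequalities (5.1), and hence (5.3), hold with $\varepsilon=0$.

Suppose $k>0$. If $t>0$, Lemma 2 makes (5.3) strict. If $t=0$, then (5.2) gives $4k\le(3-1/N)u(M)/2$, so the two ends of (5.3) again differ. In both cases $k<\sigma\,(u(M)-k)$.

For fixed $n$, there are finitely many tuples of compression functions up to relabelling. The achievable rate pairs thus form a compact set. The best key rate at discussion rate at most $R$ is attained, and it is strictly below $\sigma R$. ∎

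**Proof of Lemma 6.** Define
$$F_1=\begin{pmatrix}T_1&1\\0&0\end{pmatrix},\qquad F_1'=\operatorname{diag}(T_1,T_1),$$
$$F_2=\operatorname{diag}(T_1,T_1,T_1,T_2^3),\qquad F_2'=\operatorname{diag}(T_2,T_2,T_2,T_2).$$
Let $X_i,Y_i$ be square arrays of new variables, of the same size as $F_i$. Put
$$Q=\operatorname{diag}\big(X_iF_i+F_i'X_i,\ Y_iX_i+I\ \big|\ i=1,2\big),\qquad P=\operatorname{diag}(T_2,Q,Q,Q,Q).$$

*Lower bound.* Fix an $n\times n$ substitution. Put $\epsilon=\frac1n\operatorname{rk}Q$, $a_k=\frac1n\operatorname{rk}T_1^k$ and $b_k=\frac1n\operatorname{rk}T_2^k$.

By telescoping, $F_i^k$ and $Y_i(F_i')^kX_i$ differ by a matrix of rank at most $k\epsilon n$, for every $k\ge1$. Since $\operatorname{rk}F_1^k=\operatorname{rk}T_1^{k-1}$, we obtain
$$a_{k-1}\le2a_k+k\epsilon,\qquad3a_k+b_{3k}\le4b_k+k\epsilon.\tag{5.9}$$
Starting from $a_0=1$, the first inequality gives $a_k\ge2^{-k}-k\epsilon$ by induction. The second then gives
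$$b_k\ge\tfrac34\,2^{-k}+\tfrac14b_{3k}-k\epsilon.$$
Iterating over $k=1,3,9,\dots$ yields $b_1\ge\tau-4\epsilon$. Hence $\frac1n\operatorname{rk}P=b_1+4\epsilon\ge\tau$.

*Upper bound.* The sequences
$$a_k=2^{-k},\qquad b_k=\tfrac34\sum_{j\ge0}4^{-j}2^{-3^jk}$$
satisfy (5.9) with equality at $\epsilon=0$, and $b_1=\tau$. Each is convex, starts at $1$, and is at most $2^{-k}$.

For either sequence $(c_k)$, the second differences $m_i=c_{i-1}-2c_i+c_{i+1}$ are nonnegative and satisfy $\sum_{i>k}(i-k)m_i=c_k$. Form an $n\times n$ nilpotent matrix with $\lfloor nm_i\rfloor$ Jordan blocks of size $i$, padded with zeros. The rank of its $k$th power is $c_kn+o(n)$. Choose $T_1$ and $T_2$ in this way.

The matrices $F_i$ and $F_i'$ are now nilpotent, and for each fixed $k$ the ranks of their $k$th powers agree up to $o(n)$. So their numbers of Jordan blocks of each fixed size agree up to $o(n)$. The blocks of $F_i$ of size greater than $k$ occupy at most
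$$(k+1)\operatorname{rk}F_i^k=O(k2^{-k})n+o(n)$$
dimensions, and the same holds for $F_i'$.

Matching the remaining blocks, and letting $k$ grow slowly, gives invertible $X_i$ with $\operatorname{rk}(X_iF_i+F_i'X_i)=o(n)$. With $Y_i=X_i^{-1}$, we get $\operatorname{rk}P=\tau n+o(n)$. ∎

## VI. Extensions

Theorems 1–3 and the transcendence of the slope hold for every fixed number $m\ge5$ of users. Give each additional user a copy of $\mathsf Z_1$. These users can decode as user 1 does in the omniscience scheme. Placing them in the block of user 1 in Lemma 1 leaves (5.1) unchanged. Sources with fewer than five users are not treated here.

Theorem 3 concerns exact equality. It does not exclude an algorithm that approximates $\sigma$ to any given precision. By Theorem 2, such an algorithm for five-user binary linear sources would also approximate $\mu(P)$ for every $P$. We do not know whether one exists.
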